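\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The oracle complexity of strongly star-convex finite sums\\ and the benefit of inertia in stochastic PALM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We determine, up to logarithmic factors, the number of component gradients needed to minimize a $\mu$-strongly star-convex average of $n$ nonconvex functions that are $L$-smooth in mean square. With $\kappa=L/\mu$, this number is $n+\min\{(n\kappa)^{2/3},n\sqrt\kappa\}$. For $\kappa\le n^2$ it is attained by the stochastic two-step inertial Bregman proximal alternating linearized minimization (STiBPALM) algorithm of Guo, Zhao and Dong, run with the SAGA estimator, nearly quadratic kernels and large inertia. This upper bound allows weakly convex nonsmooth terms. The lower bound holds for every randomized incremental first-order algorithm in sufficiently high dimension. Star-convex finite sums are therefore polynomially harder than convex ones, although the two classes have nearly the same complexity when $n=1$. We also show that for $\kappa\ge150\sqrt n$ and batches of size at most $n/2$, constant-step SAGA without inertia needs order $\sqrt n\,\kappa$ gradients.

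\medskip
\noindent AMS Mathematics Subject Classification: 65K05, 68Q25, 90C15, 90C26.

\section{Introduction}\label{sec1}

This paper concerns the composite problem
\begin{equation}\label{MP}
\min_{z=(x,y)\in\R^l\times\R^m}\ \Phi(z)=f(x)+H(x,y)+g(y),\qquad H=\frac1n\sum_{i=1}^nH_i,
\end{equation}
where $f$ and $g$ are proper, lower semicontinuous and weakly convex. The components $H_i$ may be nonconvex. They are differentiable and \emph{$L$-smooth in mean square}:
\begin{equation}\label{MS}
\frac1n\sum_{i=1}^n\|\nabla H_i(z)-\nabla H_i(z')\|^2\le L^2\|z-z'\|^2\qquad\forall z,z'.
\end{equation}
The objective is \emph{$\mu$-strongly star-convex}, which means that it has a minimizer $z^*$ with
\begin{equation}\label{SC}
\langle\xi,z-z^*\rangle\ge\Phi(z)-\Phi(z^*)+\frac\mu2\|z-z^*\|^2\qquad\forall z,\ \forall\xi\in\partial\Phi(z).
\end{equation}
We write $\kappa=L/\mu$. Condition \eqref{SC} is also known as quasi-strong convexity \cite{NNG} or strong quasar-convexity with parameter one \cite{HSS}. It is a standard hypothesis for stochastic gradient methods \cite{GHR}, and it implies the Kurdyka--{\L}ojasiewicz (K{\L}) inequality with exponent $\frac12$. Two examples indicate its range.

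(1) Convex sums of nonconvex functions. Shift-and-invert methods for principal component analysis \cite{Garber} minimize the average of $H_i(z)=\frac\lambda2\|z\|^2-\frac12\langle a_i,z\rangle^2-\langle c,z\rangle$. The average is strongly convex, while the components need not be convex.

(2) Nonconvex landscapes with one minimizer. Let $h\ge\mu/2$ be any $C^2$ function on the unit sphere. By Euler's identity, $\Phi(z)=\|z\|^2h(z/\|z\|)$ satisfies \eqref{SC}, however many valleys and ridges $h$ has.

A basic method for \eqref{MP} is the proximal alternating linearized minimization (PALM) algorithm of Bolte, Sabach and Teboulle \cite{BST}:
\begin{equation*}
\begin{cases}
x_{k+1}\in\arg\min_x\{f(x)+\langle x,\nabla_xH(x_k,y_k)\rangle+\frac{\theta_1}{2}\|x-x_k\|^2\},\\
y_{k+1}\in\arg\min_y\{g(y)+\langle y,\nabla_yH(x_{k+1},y_k)\rangle+\frac{\theta_2}{2}\|y-y_k\|^2\}.
\end{cases}
\end{equation*}
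Pock and Sabach \cite{PS} added inertia, and Guo and Zhao \cite{GZ} added a second inertial step and Bregman distances. Driggs et al.\ \cite{SPRING} replaced the partial gradients by variance-reduced estimators such as SAGA \cite{SAGA}. Hertrich and Steidl \cite{HS} combined these estimators with inertia. Guo, Zhao and Dong \cite{GZD} brought all of these ingredients together in the STiBPALM algorithm.

The experiments in \cite{GZD} favor inertia, but the theory there does not explain why. It requires the strong convexity modulus of the kernels to exceed $L+2(\alpha_1+\alpha_2)$ plus a variance term, where $\alpha_1,\alpha_2$ are the inertial weights. Inertia only makes this condition more restrictive. Accelerated rates for momentum with such estimators were proved by Driggs, Ehrhardt and Sch\"onlieb \cite{DES}, but they require every component to be convex. We ask whether inertia lowers the cost of a variance-reduced method on nonconvex problems, and whether any other algorithm could do better.

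Consider $f=g=0$ and ignore logarithmic factors. If $H$ is strongly convex, the optimal number of component gradients is $n+n^{3/4}\sqrt\kappa$, by Allen-Zhu \cite{KX} and Zhou and Gu \cite{ZG}. If $H$ only satisfies the global K{\L} inequality with exponent $\frac12$, it is $n+\sqrt n\,\kappa$, by Li et al.\ \cite{PAGE} and Bai, Liu and Luo \cite{BLL}; see Peng, Tang and Jia \cite{PTJ} for individually smooth components. The class \eqref{SC} lies between these two. For $n=1$, Hinder, Sidford and Sohoni \cite{HSS} showed that it is essentially as easy as the convex class. Stochastic variants under other hypotheses appear in \cite{FXW}. Under \eqref{MS} and \eqref{SC} alone, the best upper bound known to us is $n+\min\{\sqrt n\,\kappa,n\sqrt\kappa\}$, and the best lower bound is the convex one. We show that neither is sharp. Our results are the following.

(1) STiBPALM with the SAGA estimator, batch size $b$, nearly quadratic kernels and large inertia gains a factor $\varepsilon$ in expected accuracy with
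\[
O\big((n+b\kappa+(n\kappa)^{2/3})\log(1/\varepsilon)\big)
\]
component gradients (Theorem \ref{thm:upper} and Corollary \ref{cor:saga}). The parameters depend on $L$ and $\mu$. For $b=1$ and $\kappa\le n^2$ the term $b\kappa$ is dominated.

(2) In high dimension, every randomized incremental first-order algorithm needs
\[
\Omega\big(n+\min\{(n\kappa)^{2/3},n\sqrt\kappa\}/\log^2(2\kappa)\big)
\]
queries to halve the distance to $z^*$, even when $f=g=0$ (Theorem \ref{thm:lower}). Hence STiBPALM is optimal up to logarithmic factors under \eqref{MS} and \eqref{SC} for all $\kappa\le n^2$.

(3) Let $\kappa\ge150\sqrt n$, $b\le n/2$ and $4\mid n$. On a strongly convex quadratic with individually $L$-smooth components, constant-step SAGA without inertia needs order $\sqrt n\,\kappa$ gradients per constant factor of asymptotic mean-square decay. With any number of constant inertial weights it still needs order $(n\kappa)^{2/3}$ (Theorem \ref{thm:quad}).

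For $\sqrt n\le\kappa\le n^2$, the optimal complexities under \eqref{MS} are thus, up to logarithms:
\begin{center}
\begin{tabular}{lccc}
\hline
$H$ & strongly convex & strongly star-convex & global K{\L}, exponent $\frac12$\\
\hline
queries & $n^{3/4}\kappa^{1/2}$ & $n^{2/3}\kappa^{2/3}$ & $n^{1/2}\kappa$\\
at $\kappa=n$ & $n^{5/4}$ & $n^{4/3}$ & $n^{3/2}$\\
source & \cite{KX,ZG} & this paper & \cite{PAGE,BLL}\\
\hline
\end{tabular}
\end{center}

The Lyapunov function in (1) has the form commonly used for the heavy-ball method, see for instance \cite{ADR}. A similar exponent occurs in the Natasha bound \cite{Natasha} for stationary points of weakly convex sums. In (2) we use random rotations and the random release of hidden directions, following \cite{WS,CDHS,ACD}. The main new ingredient is the hard function. It replaces the usual chain, in which each coordinate unlocks the next, by a pointer that all discovered coordinates move together.

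Section \ref{sec2} collects definitions and two elementary lemmas. Section \ref{sec3} states the algorithm, and Section \ref{sec4} proves its convergence rate. Section \ref{sec5} contains the lower bounds. The variance bound for SAGA is proved in the appendix.

\section{Preliminaries}\label{sec2}

A function $f$ is $L$-weakly convex if $f+\frac L2\|\cdot\|^2$ is convex. Its subdifferential is then $\partial f(x)=\partial(f+\frac L2\|\cdot\|^2)(x)-Lx$. We write $\theta_+=\max\{\theta,0\}$.

\begin{definition}
The Bregman distance of a differentiable convex function $\psi$ is $D_\psi(z,z')=\psi(z)-\psi(z')-\langle\nabla\psi(z'),z-z'\rangle$.
\end{definition}

It satisfies the three-point identity
\begin{equation}\label{three}
D_\psi(z^*,z')-D_\psi(z^*,z)=\langle\nabla\psi(z')-\nabla\psi(z),z'-z^*\rangle-D_\psi(z',z).
\end{equation}

\begin{definition}
An \emph{incremental algorithm with $N$ queries} chooses $N$ pairs $(i,z)$ one after another and receives $(H_i(z),\nabla H_i(z))$ for each. It then outputs a point $\hat z$. Every choice is an arbitrary measurable function of the earlier answers and of a random seed.
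\end{definition}

\begin{lemma}[quadratic growth]\label{lem:growth}
Let $\Phi$ be continuously differentiable with $\nabla\Phi(z^*)=0$, and suppose that the inequality in \eqref{SC} holds. Then $\Phi(z)\ge\Phi(z^*)+\frac\mu2\|z-z^*\|^2$ for all $z$.
\end{lemma}
\begin{proof}
By \eqref{SC}, the function $\theta\mapsto[\Phi(z^*+\theta(z-z^*))-\Phi(z^*)]/\theta$ has derivative at least $\frac\mu2\|z-z^*\|^2$ on $(0,1]$. It tends to $0$ as $\theta\downarrow0$.
\end{proof}

\begin{lemma}[effect of centered noise]\label{lem:noise}
Let $G$ be proper, lower semicontinuous and $\alpha$-strongly convex, and let $X(a)=\arg\min\{G+\langle a,\cdot\rangle\}$. If $e$ is square integrable and $\E e=0$, then for all fixed vectors $a$ and $c$,
\[
|\E\langle e,X(a+e)-c\rangle|\le\E\|e\|^2/\alpha .
\]
\end{lemma}
\begin{proof}
The expectation equals $\E\langle e,X(a+e)-X(a)\rangle$, and $X$ is $1/\alpha$-Lipschitz.
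\end{proof}

\section{The STiBPALM algorithm with large inertia}\label{sec3}

The algorithm has two main parameters, the total inertia $\alpha>0$ and the friction $\tau\ge L$.

\begin{assumption}\label{ass}
(i) The functions $f$ and $g$ are proper, lower semicontinuous and $L$-weakly convex, and $\Phi^*=\inf\Phi$ is finite.

(ii) The components satisfy \eqref{MS}.

(iii) The kernels are $\phi_i=\frac\alpha2\|\cdot\|^2+\psi_i$ for $i=1,2$, where $\psi_i$ is $\tau$-strongly convex and $\nabla\psi_i$ is $2\tau$-Lipschitz.
\end{assumption}

By (ii) and Jensen's inequality, $\nabla H$ is $L$-Lipschitz. Hence $\Phi$ is $2L$-weakly convex.

\begin{algorithm}[STiBPALM \cite{GZD}, with constant inertial weights]\label{alg}
Take $z_0\in\operatorname{dom}\Phi$ and $z_{-2}=z_{-1}=z_0$. Take $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2=\alpha$, and any numbers $\gamma_{1k},\gamma_{2k},\nu_{1k},\nu_{2k}\in[0,1]$. For $k\ge0$ compute
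\begin{equation*}
\begin{cases}
u_k=x_k+\gamma_{1k}(x_k-x_{k-1})+\gamma_{2k}(x_{k-1}-x_{k-2}),\\
x_{k+1}=\arg\min_x\big\{f(x)+\langle x,\widetilde\nabla_x(u_k,y_k)\rangle+D_{\phi_1}(x,x_k)\\
\hspace{3.6cm}+\alpha_1\langle x,x_{k-1}-x_k\rangle+\alpha_2\langle x,x_{k-2}-x_{k-1}\rangle\big\},\\
v_k=y_k+\nu_{1k}(y_k-y_{k-1})+\nu_{2k}(y_{k-1}-y_{k-2}),\\
y_{k+1}=\arg\min_y\big\{g(y)+\langle y,\widetilde\nabla_y(x_{k+1},v_k)\rangle+D_{\phi_2}(y,y_k)\\
\hspace{3.6cm}+\alpha_1\langle y,y_{k-1}-y_k\rangle+\alpha_2\langle y,y_{k-2}-y_{k-1}\rangle\big\}.
\end{cases}
\end{equation*}
\end{algorithm}

Both subproblems are $\alpha$-strongly convex because $\tau\ge L$. For $\psi_i=\frac\tau2\|\cdot\|^2$ they are proximal steps with step size $1/(\alpha+\tau)$ and total momentum coefficient $\alpha/(\alpha+\tau)$. We will take this coefficient close to one, whereas the condition of \cite{GZD} keeps it below $\frac12$.

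\begin{definition}[SAGA \cite{SAGA}]\label{def:saga}
Let $I_k$ be a uniformly random subset of $\{1,\dots,n\}$ of size $b$, independent of the past. Set
\[
\widetilde\nabla_x(u_k,y_k)=\frac1b\sum_{i\in I_k}\big(\nabla_xH_i(u_k,y_k)-\mathsf T_k^i\big)+\frac1n\sum_{i=1}^n\mathsf T_k^i .
\]
The table starts from $\mathsf T_0^i=\nabla_xH_i(z_0)$. It is updated by $\mathsf T_{k+1}^i=\nabla_xH_i(u_k,y_k)$ for $i\in I_k$ and $\mathsf T_{k+1}^i=\mathsf T_k^i$ otherwise. The estimator $\widetilde\nabla_y(x_{k+1},v_k)$ is defined in the same way, with its own table and a fresh batch.
\end{definition}

The formula in \cite{GZD} re-evaluates the table at the current value of the other block. We keep the stored gradients, so that an iteration costs $2b$ partial gradients.

Write $\Delta_k=z_k-z_{k-1}$, with $\Delta_k=0$ for $k\le0$, and
\[
e_k=(e_k^x,e_k^y)=\big(\widetilde\nabla_x(u_k,y_k)-\nabla_xH(u_k,y_k),\ \widetilde\nabla_y(x_{k+1},v_k)-\nabla_yH(x_{k+1},v_k)\big).
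\]
The next definition is a summed form of the variance-reduction property in \cite{SPRING,GZD}, with unbiasedness added.

\begin{definition}[unbiased variance-reduced estimator]\label{def:vr}
An estimator is \emph{unbiased and variance-reduced} with constants $V\ge0$ and $\rho\in(0,1]$ if the following hold.

(i) Each of $e_k^x$ and $e_k^y$ is square integrable and has mean zero given everything drawn before it.

(ii) For all $\lambda\in[1,1+\rho]$ and $N\ge1$,
\begin{equation}\label{VR}
\sum_{k=0}^{N-1}\lambda^k\,\E\|e_k\|^2\le V^2\sum_{k=0}^{N-1}\lambda^k\,\E\|\Delta_{k+1}\|^2 .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:saga}
Under Assumption \ref{ass}, the SAGA estimator is unbiased and variance-reduced with $V=23Ln/b^{3/2}$ and $\rho=b/(4n)$.
\end{proposition}

The proof is in the appendix.

\section{Convergence analysis under strong star-convexity}\label{sec4}

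The idea is that the noise has variance about $V^2\|\Delta_k\|^2$, so each step adds energy about $V^2\|\Delta_k\|^2/\alpha$. Friction removes $\tau\|\Delta_k\|^2$. More inertia therefore allows less friction, and the rate is of order $\min\{\mu/\tau,\tau/\alpha\}$.

Let $\psi(z)=\psi_1(x)+\psi_2(y)$ and define
\begin{gather*}
\pi_k=\alpha\Delta_k+\alpha_2\Delta_{k-1},\qquad
\mathcal K_k=\frac\alpha2\|\Delta_k\|^2+\frac{\alpha_2}2\|\Delta_{k-1}\|^2,\qquad
\mathcal E_k=\Phi(z_k)-\Phi^*+\mathcal K_k,\\
\Sigma_k=\|\Delta_{k+1}\|^2+\|\Delta_k\|^2+\|\Delta_{k-1}\|^2 .
\end{gather*}
Note that $\pi_{k+1}-\pi_k=\alpha_1(\Delta_{k+1}-\Delta_k)+\alpha_2(\Delta_{k+1}-\Delta_{k-1})$. The optimality conditions of the two subproblems give $\xi_{k+1}\in\partial\Phi(z_{k+1})$ with
\begin{equation}\label{opt}
\pi_{k+1}-\pi_k+\nabla\psi(z_{k+1})-\nabla\psi(z_k)+\xi_{k+1}+c_k+e_k=0,
\end{equation}
where $c_k=(\nabla_xH(u_k,y_k),\nabla_yH(x_{k+1},v_k))-\nabla H(z_{k+1})$. We have
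\begin{equation}\label{ck}
\|c_k\|^2\le L^2\big(\|x_{k+1}-u_k\|^2+\|y_{k+1}-y_k\|^2+\|y_{k+1}-v_k\|^2\big)\le4L^2\Sigma_k .
\end{equation}
The solutions of the subproblems are Lipschitz functions of their linear terms, so all iterates are square integrable by induction. Applying Lemma \ref{lem:noise} conditionally to each block, we obtain
\begin{equation}\label{kick}
|\E\langle e_k,z_{k+1}-c\rangle|\le\E\|e_k\|^2/\alpha
\end{equation}
whenever $c=z_k$ or $c$ is a fixed vector.

\begin{lemma}[energy decrease]\label{lem:energy}
Suppose that Assumption \ref{ass} holds and that the estimator is unbiased and variance-reduced. Then
\begin{equation}\label{energy}
\E\mathcal E_{k+1}\le\E\mathcal E_k-\tau\E\|\Delta_{k+1}\|^2+3L\,\E\Sigma_k+\frac1\alpha\E\|e_k\|^2 .
\end{equation}
In particular, $\sum_k\E\|\Delta_k\|^2<\infty$ whenever $\tau>9L+V^2/\alpha$.
\end{lemma}
\begin{proof}
Weak convexity gives $\Phi(z_{k+1})\le\Phi(z_k)+\langle\xi_{k+1},\Delta_{k+1}\rangle+L\|\Delta_{k+1}\|^2$. From $\langle a-a',a\rangle\ge\frac12\|a\|^2-\frac12\|a'\|^2$ we get $\langle\pi_{k+1}-\pi_k,\Delta_{k+1}\rangle\ge\mathcal K_{k+1}-\mathcal K_k$. Substitute $\xi_{k+1}$ from \eqref{opt}, and use \eqref{ck} and the strong convexity of $\psi$. This gives
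\[
\mathcal E_{k+1}\le\mathcal E_k-\tau\|\Delta_{k+1}\|^2+3L\Sigma_k-\langle e_k,\Delta_{k+1}\rangle .
\]
Now \eqref{kick} yields \eqref{energy}. For the last claim, sum \eqref{energy} and use \eqref{VR} with $\lambda=1$.
\end{proof}

Lemma \ref{lem:energy} does not use star-convexity, and its condition on $\tau$ becomes weaker as $\alpha$ grows. Star-convexity enters through the quantity
\[
W_k=\langle\pi_k,z_k-z^*\rangle+D_\psi(z^*,z_k).
\]

\begin{lemma}[drift towards the minimizer]\label{lem:virial}
Assume the conditions of Lemma \ref{lem:energy} and \eqref{SC}. Then
\[
\E W_{k+1}\le\E W_k-\E\Big[\Phi(z_{k+1})-\Phi^*+\frac\mu4\|z_{k+1}-z^*\|^2\Big]+\Big(\alpha+\frac{4L^2}\mu\Big)\E\Sigma_k+\frac1\alpha\E\|e_k\|^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{three} and \eqref{opt},
\[
W_{k+1}-W_k\le\langle\pi_k,\Delta_{k+1}\rangle-\langle\xi_{k+1}+c_k+e_k,z_{k+1}-z^*\rangle .
\]
The first term is at most $\alpha\Sigma_k$. Apply \eqref{SC} to $\xi_{k+1}$ and \eqref{kick} to $e_k$. For $c_k$, use \eqref{ck} and $|\langle c_k,z_{k+1}-z^*\rangle|\le\|c_k\|^2/\mu+\frac\mu4\|z_{k+1}-z^*\|^2$.
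\end{proof}

\begin{theorem}[linear rate]\label{thm:upper}
Suppose that Assumption \ref{ass} and \eqref{SC} hold, and that the estimator is unbiased and variance-reduced with constants $V$ and $\rho$. Choose
\begin{equation}\label{par}
\tau=\max\big\{48L,\ (4\mu V^2)^{1/3},\ \mu/\rho\big\},\qquad\alpha=\tau^2/\mu .
\end{equation}
Then the iterates of Algorithm \ref{alg} satisfy, for all $k\ge0$,
\[
\E\Big[\Phi(z_k)-\Phi^*+\frac\mu{192}\|z_k-z^*\|^2\Big]\le\Big(1+\frac\mu{48\tau}\Big)^{-k}\Big[\Phi(z_0)-\Phi^*+\frac\mu{48}\|z_0-z^*\|^2\Big].
\]
\end{theorem}
\begin{proof}
Put $s=\mu/(48\tau)$ and $\Psi_k=\mathcal E_k+sW_k$. Then $s\alpha=\tau/48$, $s\tau=\mu/48$ and $s\le\rho/48$. Since $\|\pi_k\|^2\le4\alpha\mathcal K_k$, Young's inequality gives
\[
s|\langle\pi_k,z_k-z^*\rangle|\le\frac s\tau\|\pi_k\|^2+\frac{s\tau}4\|z_k-z^*\|^2\le\frac1{12}\mathcal K_k+\frac\mu{192}\|z_k-z^*\|^2 .
\]
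Also $\frac\tau2\|z_k-z^*\|^2\le D_\psi(z^*,z_k)\le\tau\|z_k-z^*\|^2$. Therefore
\begin{equation}\label{sandwich}
\Phi(z_k)-\Phi^*+\frac\mu{192}\|z_k-z^*\|^2\le\Psi_k\le\Phi(z_k)-\Phi^*+\frac\mu4\|z_k-z^*\|^2+2\mathcal K_k ,
\end{equation}
and $\Psi_0\le\Phi(z_0)-\Phi^*+\frac\mu{48}\|z_0-z^*\|^2$.

Add $s$ times the inequality of Lemma \ref{lem:virial} to \eqref{energy}. Use the upper bound in \eqref{sandwich} at index $k+1$, together with $2\mathcal K_{k+1}\le\alpha\Sigma_k$ and $4L^2/\mu\le\alpha$. We obtain
\[
(1+s)\E\Psi_{k+1}\le\E\Psi_k-\tau\E\|\Delta_{k+1}\|^2+(3L+3s\alpha)\E\Sigma_k+\frac2\alpha\E\|e_k\|^2 ,
\]
and $3L+3s\alpha\le\tau/8$. Let $\lambda=1+s$ and $\mathcal N=\sum_{k<N}\lambda^k\E\|\Delta_{k+1}\|^2$. Multiply the last inequality by $\lambda^k$ and sum over $k<N$. Since $\sum_{k<N}\lambda^k\E\Sigma_k\le(1+\lambda+\lambda^2)\mathcal N\le4\mathcal N$, inequality \eqref{VR} gives
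\[
\lambda^N\E\Psi_N\le\Psi_0+\Big(-\tau+\frac\tau2+\frac{2V^2}\alpha\Big)\mathcal N\le\Psi_0 .
\]
The last step holds because $\tau^3\ge4\mu V^2$. The lower bound in \eqref{sandwich} completes the proof.
\end{proof}

\begin{corollary}\label{cor:saga}
Under the hypotheses of Theorem \ref{thm:upper}, use the SAGA estimator with batch size $b$, and let $\varepsilon\le\frac12$. The factor $(1+\mu/(48\tau))^{-k}$ falls below $\varepsilon$ after
$O\big((n+b\kappa+(n\kappa)^{2/3})\log(1/\varepsilon)\big)$
component gradients. If $b^3\kappa\le n^2$, this is $O\big((n+(n\kappa)^{2/3})\log(1/\varepsilon)\big)$.
\end{corollary}
\begin{proof}
By Proposition \ref{prop:saga} and \eqref{par}, $b\tau/\mu=O(b\kappa+(n\kappa)^{2/3}+n)$. Initializing the tables costs $n$ gradients.
\end{proof}

\section{Lower bounds}\label{sec5}

In this section $f=g=0$ and $\kappa\ge1$. The division of $z\in\R^d$ into blocks plays no role.

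\begin{theorem}[all randomized algorithms]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $n\ge1$ and $L\ge\mu>0$ there is a dimension $d$, polynomial in $n$ and $\kappa$, such that for every incremental algorithm on $\R^d$ with
\[
N\le c\left(n+\frac{\min\{(n\kappa)^{2/3},\,n\sqrt\kappa\}}{\log_2^2(2\kappa)}\right)
\]
queries, there are $H_1,\dots,H_n$ satisfying \eqref{MS} and \eqref{SC} for which
\[
\mathbb P\big(\|\hat z-z^*\|>\tfrac12\|z^*\|\big)\ge\tfrac34 .
\]
\end{theorem}

\subsection{The hard function}

We first work in $\R^T$, with minimizer $\one=(1,\dots,1)$. For a function $G$ on $\R^T$ write
\[
\D G(t)=\langle\nabla G(t),\one-t\rangle
\]
for its derivative along the flow towards $\one$. Star-convexity requires the objective to decrease at a definite rate along this flow. Later, each coordinate will be a hidden direction that costs about $n$ queries to find.

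At every point, a pointer selects a coordinate $t_j<\frac12$. If $t_j$ is near zero, a slope in that coordinate supplies the decrease. If $t_j$ is negative, a penalty supplies it. If $t_j$ is positive, it is supplied by the motion of the pointer, which is driven by all positive coordinates together. Because of this collective motion, the pointer only needs a Lipschitz constant of about $\sqrt T$.

Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. The letter $C$ denotes constants that depend only on $S$. For an integer $J\ge1$ let
\[
T=2^{J-1},\qquad K=30000J,\qquad w=\frac{c_0}{KT},\qquad\Lambda=K^2T,\qquad\delta=\Lambda^{-1/2},
\]
and $\mathcal L=\{1,2,4,\dots,T\}$. The constant $c_0\in(0,1]$ depends only on $S$ and is fixed in the proof of Lemma \ref{lem:aim}. Note that $w\le\delta\le1/K$. Define the scalar functions
\begin{align*}
\chi(\theta)&=S(2+\theta)S(2-\theta), & P(\theta)&=1+\int_\theta^\infty\chi,\\
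q(\theta)&=1-S(4\theta-1), & \sigma(\theta)&=\int_0^\theta S(\vartheta/w-1)(1-\vartheta)_+\,d\vartheta,\\
\varrho(\theta)&=S(\theta/w-1)(1-\theta)_+^2, & a_\ell(\theta)&=\big(1-e^{-K\ell\sigma(\theta)}\big)(1-\theta)_+^2\quad(\ell\in\mathcal L),\\
\omega(\theta)&=\theta\,\chi(\theta/\delta), & \varphi(\theta)&=\chi(8\theta)\int_0^\theta\chi\big(\vartheta/(2w)\big)\,d\vartheta .
\end{align*}
We use the following properties.

(a) $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, and $1\le P\le5$. The function $q$ is nonincreasing, equals $1$ on $(-\infty,\frac14]$, and equals $0$ on $[\frac12,\infty)$.

(b) $\sigma$, $\varrho$ and $a_\ell$ vanish on $(-\infty,w]$. Moreover $0\le\sigma\le\frac12$ and $(1-\theta)\sigma'(\theta)=\varrho(\theta)\in[0,1]$.

(c) $0\le a_\ell\le\varrho$. This is clear for $\theta\ge2w$. For $\theta\le2w$ it follows from $K\ell\sigma(\theta)\le KTw\,S(\theta/w-1)\le S(\theta/w-1)$.

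(d) $\varphi$ and $\omega$ vanish outside $[-\frac14,\frac14]$. We have $\varphi(\theta)=\theta$ for $|\theta|\le2w$ and $\omega(\theta)=\theta$ for $|\theta|\le\delta$. Also $|\varphi|\le4w$ and $\varphi'\ge-Cw$.

For $t\in\R^T$ and $0\le j\le T$, define
\[
r_j=\sum_{i=1}^jq(t_i)-K\sum_{i=1}^T\sigma(t_i),\qquad I(t)=\{j\ge1:\ |t_j|\le\tfrac14,\ |r_j|\le2\}.
\]
The pointer is located where $r_j$ changes sign. If $j<j'$ both lie in $I(t)$, then $r_{j'}-r_j\ge q(t_{j'})=1$. Hence
\begin{equation}\label{five}
|I(t)|\le5 .
\end{equation}
Next let
\begin{gather*}
M_\ell=\frac1\ell\sum_{j=1}^Ta_\ell(t_j)P(r_j),\qquad A=\frac1J\sum_{\ell\in\mathcal L}e^{-M_\ell},\qquad Y=\sum_{j=1}^T\chi(r_j)\varphi(t_j),\\
Z=\frac6w\sum_{j=1}^T(-t_j-w)_+^2,\qquad E=S\Big(2-\frac{4r_T}T\Big),\qquad\bar t=\frac1T\sum_{j=1}^Tt_j ,
\end{gather*}
and finally
\begin{equation}\label{B}
B_0=6+A-12Y,\qquad B=(1-E)B_0-E\,\bar t+Z .
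\end{equation}
The $j$-th term of $Y$ vanishes near $t$ unless $j\in I(t)$. So $12|Y|\le240w\le1$, and therefore $5\le B_0\le8$.

\begin{lemma}[decrease along the flow]\label{lem:aim}
For a suitable $c_0$, we have $-\D B\ge B+1$ on the ball $\|t\|\le5\sqrt T$.
\end{lemma}
\begin{proof}
Let $v=\sum_i\varrho(t_i)\in[0,T]$. By (a) and (b),
\begin{equation}\label{Dr}
-CKT\le\D r_j\le-Kv\le0 .
\end{equation}
In particular $\D E\ge0$. Put $Z^\sharp=-\D Z-Z$. Since $\D\bar t=1-\bar t$, differentiating \eqref{B} gives
\[
-\D B-B-1=(1-E)(-\D A+12\D Y-B_0-1)+(B_0+\bar t)\,\D E+Z^\sharp .
\]
On the ball we have $|\bar t|\le5\le B_0$. It therefore suffices to show that $Z^\sharp\ge0$ everywhere and that
\begin{equation}\label{goal}
-\D A+12\D Y+Z^\sharp\ge9\qquad\text{whenever }E<1 .
\end{equation}
We estimate the three terms in turn.

\emph{The term $Z$.} Let $s_i=(-t_i-w)_+$. If $s_i>0$ then $1-t_i\ge1+s_i$. Hence
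\begin{equation}\label{DZ}
Z^\sharp\ge\frac{12}w\sum_is_i\ge0 .
\end{equation}

\emph{The term $Y$.} We have
\[
\D Y=\sum_{j\in I(t)}\big[\chi(r_j)\varphi'(t_j)(1-t_j)+\chi'(r_j)\varphi(t_j)\D r_j\big].
\]
By (d), \eqref{five} and \eqref{Dr}, the negative contributions to $12\D Y$ total at most $CKTw=Cc_0$, where $C$ does not depend on $c_0$. Fix $c_0$ so that $Cc_0\le1$. Then $12\D Y\ge-1$ everywhere. If some $j$ has $|t_j|\le2w$ and $\chi(r_j)=1$, then $12\D Y\ge12(1-2w)-1\ge10$.

\emph{The term $A$.} By (b),
\[
(1-\theta)a_\ell'(\theta)=K\ell e^{-K\ell\sigma(\theta)}\varrho(\theta)(1-\theta)_+^2-2a_\ell(\theta).
\]
By \eqref{Dr}, $\D[P(r_j)]\ge Kv\chi(r_j)$. Since $P\ge1$, it follows that $\D M_\ell\ge-2M_\ell+G_\ell$, where
\[
G_\ell=K\sum_j(1-t_j)_+^2\Big[e^{-K\ell\sigma(t_j)}\varrho(t_j)+\big(1-e^{-K\ell\sigma(t_j)}\big)\chi(r_j)\frac v\ell\Big]\ge0 .
\]
As $2Me^{-M}\le1$, we obtain
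\begin{equation}\label{DA}
-\D A\ge-1+\frac1J\sum_{\ell\in\mathcal L}e^{-M_\ell}G_\ell\ge-1 .
\end{equation}

Now suppose that $E<1$, so that $r_T>0\ge r_0$. Let $j$ be the first index with $r_j>0$. Then $0<r_j\le q(t_j)\le1$, so $\chi(r_j)=1$ and $t_j<\frac12$. There are three cases.

If $t_j<-2w$, then $Z^\sharp\ge12$ by \eqref{DZ}.

If $|t_j|\le2w$, then $12\D Y\ge10$.

If $2w<t_j<\frac12$, then $v\ge\varrho(t_j)=(1-t_j)^2\ge\frac14$. Let $\ell$ be the least element of $\mathcal L$ with $\ell\ge v$, so that $\ell\le4v$. By (c), $M_\ell\le5v/\ell\le5$. The $j$-th term of $G_\ell$ is at least $K/16$. So \eqref{DA} gives $-\D A\ge-1+e^{-5}K/(16J)\ge10$.

In each case the general lower bounds on the other two terms yield \eqref{goal}.
\end{proof}

We now embed the function in $\R^d$. Let $U\in\R^{d\times T}$ have orthonormal columns $U_1,\dots,U_T$, and let $i_1,\dots,i_T\in\{1,\dots,n\}$. Put $t=U^\top z$ and $z^*=U\one$, so that $\|z^*\|^2=T$. Define
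\begin{gather}
F_0=\frac{\|z\|^2}{2T}+\frac12+B(t),\qquad F_1=\frac7w\|z\|^2,\qquad\zeta=S\Big(\frac{25-\|z\|^2/T}9\Big),\notag\\
H=\zeta F_0+(1-\zeta)F_1,\qquad h_j=-12\,\zeta\,\chi(r_j)\,\omega(t_j),\notag\\
H_i=H+\sum_{j=1}^T\big(n\,\mathbb I[i=i_j]-1\big)h_j .\label{Hi}
\end{gather}
The average of the $H_i$ is $H$. The cutoff $\zeta$ equals $1$ for $\|z\|\le4\sqrt T$ and $0$ for $\|z\|\ge5\sqrt T$.

\begin{lemma}[membership in the class]\label{lem:class}
The function $H$ satisfies \eqref{SC} with minimizer $z^*$ and $\mu=1/T$. The components \eqref{Hi} satisfy \eqref{MS} with $L=C(\Lambda+\sqrt{n\Lambda})$.
\end{lemma}
\begin{proof}
\emph{Star-convexity.} Near $t=\one$ we have $E=1$ and $Z=0$. So $H=\|z-z^*\|^2/(2T)$ near $z^*$. By Lemma \ref{lem:growth}, it suffices to prove
\begin{equation}\label{aimF}
\langle\nabla F,z-z^*\rangle\ge F+\frac1{2T}\|z-z^*\|^2
\end{equation}
for $F=H$. For $\|z\|\le5\sqrt T$,
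\[
\langle\nabla F_0,z-z^*\rangle=\frac{\|z\|^2+\|z-z^*\|^2-T}{2T}-\D B(t),
\]
so $F_0$ satisfies \eqref{aimF} there by Lemma \ref{lem:aim}. For $\|z\|\ge4\sqrt T$ we have $\langle z,z-z^*\rangle\ge\frac34\|z\|^2$ and $\|z-z^*\|\le\frac54\|z\|$, so $F_1$ satisfies \eqref{aimF} there.

On the shell $4\sqrt T\le\|z\|\le5\sqrt T$ we have $F_0\le21+\frac6w\|z\|^2\le F_1$ and $\langle\nabla\zeta,z-z^*\rangle\le0$. The additional term $(F_0-F_1)\langle\nabla\zeta,z-z^*\rangle$ in $\langle\nabla H,z-z^*\rangle$ is thus nonnegative. Hence $H$ satisfies \eqref{aimF} everywhere.

\emph{Smoothness.} All functions are $C^1$, and they are smooth outside the hyperplanes $t_j=1$ and $t_j=-w$. It suffices to bound second derivatives off these hyperplanes. For $\|z\|>5\sqrt T$, every $H_i$ equals $F_1$, whose Hessian has norm $14/w\le C\Lambda$.

On the ball $\|z\|\le5\sqrt T$, call a function $G$ \emph{regular} if
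\[
|G|\le C,\qquad\|\nabla G\|\le C\sqrt\Lambda,\qquad\|\nabla^2G\|\le C\Lambda .
\]
Products of two regular functions are regular. The entries of $\nabla r_j$ are at most $CK$ in absolute value, and $\nabla^2r_j$ is diagonal with entries at most $CK/w\le C\Lambda$. Hence $\chi(r_j)$, $P(r_j)$ and $E$ are regular. So are $\zeta$, $\bar t$, $\varphi(t_j)$ and $\omega(t_j)/\delta$. By \eqref{five}, $Y$ is regular as well.

For $\ell\le T$ we have $|a_\ell'|\le CK\ell$ and $|a_\ell''|\le C(K^2\ell^2+K\ell/w)\le C\ell\Lambda$. Also $\frac1\ell\sum_ja_\ell(t_j)\le M_\ell$. The product rule gives $\|\nabla M_\ell\|\le C(1+M_\ell)\sqrt\Lambda$ and $\|\nabla^2M_\ell\|\le C(1+M_\ell)\Lambda$. In the second bound, the mixed term is a matrix with $T$ rows $a_\ell'(t_j)\nabla[P(r_j)]/\ell$, plus its transpose; each row has norm at most $CK\sqrt\Lambda$, so the matrix has norm at most $C\Lambda$. It follows that $e^{-M_\ell}$, $A$ and $B-Z$ are regular.

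Since $\|\nabla^2Z\|\le12/w$, both $F_0$ and $F_1$ have value, gradient and Hessian bounded on the ball by $C\Lambda T$, $C\Lambda\sqrt T$ and $C\Lambda$ respectively. As $\|\nabla\zeta\|\le C/\sqrt T$ and $\|\nabla^2\zeta\|\le C/T$, we get $\|\nabla^2H\|\le C\Lambda$.

Finally, $h_j/\delta$ is regular, so $\|\nabla^2h_j\|\le C\sqrt\Lambda$. Moreover $h_j$ vanishes near $z$ unless $j\in I(t)$, and $\frac1n\sum_i(n\,\mathbb I[i=i_j]-1)^2=n-1$. By \eqref{five} and Minkowski's inequality, every unit vector $a$ satisfies
\[
\Big(\frac1n\sum_i\|\nabla^2H_i\,a\|^2\Big)^{1/2}\le C\Lambda+C\sqrt{n\Lambda}.
\]
Integrating along segments gives \eqref{MS}.
\end{proof}

\subsection{The cost of finding the hidden directions}

For $D\subseteq\{1,\dots,T\}$, let $t^D$ be obtained from $t=U^\top z$ by setting the coordinates outside $D$ to zero. Let $H_i^D$ be given by the same formulas as $H_i$, with $t$ replaced by $t^D$ and $\|z\|$ unchanged. Since $\omega(0)=0$, the function $H_i^D$ is determined by $(U_j,i_j)_{j\in D}$.

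\begin{lemma}[what one query reveals]\label{lem:hide}
Let $|D|\le T/(2K)$. Suppose that $\|z\|>5\sqrt T$, or that $|t_j|<w$ for all $j\notin D$. For $i\in\{1,\dots,n\}$ put
\begin{equation}\label{Dprime}
D'=D\cup\{j\in I(t^D)\setminus D:\ i_j=i\}.
\end{equation}
Then $H_i=H_i^{D'}$ in a neighborhood of $z$.
\end{lemma}
\begin{proof}
If $\|z\|>5\sqrt T$, both functions equal $F_1$ near $z$. Otherwise, work on the open set where $|t_j|<w$ for all $j\notin D$. On this set the functions $r_j$, $A$ and $Z$ depend only on $t^D$. Also $r_T\ge T-|D|-K|D|/2\ge T/2$, so $E=0$.

For $j\notin D$ we have $\varphi(t_j)=\omega(t_j)=t_j$. The $j$-th term of $-12\zeta Y$ therefore equals $h_j$, and it cancels the term $-h_j$ in \eqref{Hi}. Hence
\[
H_i=H_i^D-12n\zeta\sum_{j\notin D,\ i_j=i}\chi\big(r_j(t^D)\big)\,t_j .
\]
The same formula holds for $H_i^{D'}$, with the sum restricted to $j\in D'$. Each omitted index has $|r_j(t^D)|>2$, so its term vanishes near $z$.
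\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first prove that $N\le nT/(320K)$ queries do not suffice for the functions \eqref{Hi}. Let $d$ be an integer with $d\ge T+200(nT+1)T^2/w^2$. Draw $U$ uniformly among matrices with orthonormal columns, and draw $i_1,\dots,i_T$ independently and uniformly. Fix the seed of the algorithm.

\emph{Step 1: an ideal oracle.} The ideal oracle keeps a set $D$, initially empty. On the query $(i,z)$ it tests whether $i_j=i$ for each $j\in I(t^D)\setminus D$. It replaces $D$ by the set $D'$ in \eqref{Dprime} and returns the value and gradient of $H_i^{D'}$ at $z$. Run the algorithm against this oracle. Let $z^1,\dots,z^N$ be the query points, let $z^{N+1}$ be the output, and let $D_k$ be the set after $k$ queries.

\emph{Step 2: few tests succeed.} Fix $U$. The run depends on $(i_j)$ only through the outcomes of the tests, and by \eqref{five} there are at most $5N$ tests. A test on an index $j$ that has been tested at most $n/2$ times before succeeds with conditional probability at most $2/n$. At most $10N/n$ indices are tested more than $n/2$ times. Thus $\E|D_N|\le20N/n$, and Markov's inequality gives
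\[
\mathbb P\big(|D_N|>T/(2K)\big)\le\frac{40NK}{nT}\le\frac18 .
\]

\emph{Step 3: the other coordinates stay small.} Fix $(i_j)$, a time $k\le N+1$ and a set $D$. The event $\{D_{k-1}=D\}$, and the point $z^k$ on this event, are determined by the columns $U_j$ with $j\in D$. Given these columns, every other column is uniform on the unit sphere of a subspace of dimension at least $d-T$. So $\langle U_j,z^k\rangle^2$ has conditional mean at most $\|z^k\|^2/(d-T)$ for $j\notin D$. By Markov's inequality and a union bound, the probability that some $k\le N+1$ and some $j\notin D_{k-1}$ satisfy both $\|z^k\|\le5\sqrt T$ and $|\langle U_j,z^k\rangle|\ge w$ is at most
\[
(N+1)\,T\cdot\frac{25T}{w^2(d-T)}\le\frac18 .
\]

\emph{Step 4: the output is far from $z^*$.} With probability at least $\frac34$, neither bad event occurs. Then Lemma \ref{lem:hide} and induction on $k$ show that the run against the true oracle coincides with the ideal run. The output either has $\|\hat z\|>5\sqrt T$, or satisfies $|\langle U_j,\hat z\rangle|<w$ for all $j\notin D_N$. In both cases
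\[
\|\hat z-z^*\|^2\ge\Big(1-\frac1{2K}\Big)(1-w)^2\,T>\frac14\|z^*\|^2 .
\]
Averaging over the seed, we find one choice of $U$ and $(i_j)$ on which the algorithm fails with probability at least $\frac34$.

\emph{Step 5: the choice of $T$.} Multiply the components by $\mu T$. By Lemma \ref{lem:class}, they satisfy \eqref{MS} and \eqref{SC} with the given $L$ and $\mu$ as soon as
\begin{equation}\label{fit}
C\big(K^2T^2+K\sqrt n\,T^{3/2}\big)\le\kappa .
\end{equation}
Let $T_0=c_1\min\{(\kappa/\sqrt n)^{2/3},\sqrt\kappa\}/\log_2(2\kappa)$, where $c_1\le1$ is a small absolute constant. If $T_0\ge1$, let $T$ be the largest power of two not exceeding $T_0$. Then $K\le30000\log_2(2\kappa)$, and \eqref{fit} holds when $c_1$ is small enough. The bound $nT/(320K)$ is then at least a constant times $\min\{(n\kappa)^{2/3},n\sqrt\kappa\}/\log_2^2(2\kappa)$.

If $T_0<1$, this last quantity is $O(n)$. It remains to prove the bound $N\le n/8$, for all $\kappa\ge1$. Take $d\ge8$ and
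\[
H_i=\frac\mu2\|z\|^2-n\mu\,\mathbb I[i=i_0]\,\langle z^*,z\rangle,
\]
where $i_0$ is uniform and $z^*$ is a uniformly random coordinate vector. These components satisfy \eqref{MS} and \eqref{SC}. Consider the run in which every answer comes from $\frac\mu2\|z\|^2$. It queries $i_0$ with probability at most $\frac18$, and its output is within $\frac12$ of $z^*$ with probability at most $\frac18$. Unless it queries $i_0$, it coincides with the true run.

The theorem follows by taking the larger of the two bounds.
\end{proof}

\begin{corollary}[oracle complexity]
Under \eqref{MS} and \eqref{SC} with $f=g=0$, consider the number of queries needed, uniformly in the dimension, to halve the distance to $z^*$ with probability at least $\frac12$. It equals $n+\min\{(n\kappa)^{2/3},n\sqrt\kappa\}$ up to constants and powers of $\log(2\kappa)$. For $\kappa\le n^2$ it is attained by Algorithm \ref{alg} with the SAGA estimator, $b=1$ and the parameters \eqref{par}.
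\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. For $\kappa\le n^2$, use Corollary \ref{cor:saga}, the bound $\Phi(z_0)-\Phi^*\le\frac L2\|z_0-z^*\|^2$ and Markov's inequality. For $\kappa>n^2$, use the method of \cite{HSS}. On an $L$-smooth function satisfying \eqref{SC}, it reduces the optimality gap by a factor $\varepsilon$ with $O(\sqrt\kappa\log(2\kappa)\log(2/\varepsilon))$ function and gradient evaluations. Each evaluation costs $n$ queries, and Lemma \ref{lem:growth} converts the gap into a distance.
\end{proof}

\subsection{The need for inertia}

Our last result shows that the improvement from $\sqrt n\,\kappa$ is due to inertia. It also shows that further constant inertial weights give no further improvement, even on convex problems. Let $4\mid n$ and $H_i(x)=\frac12a_ix^2$ on $\R$. Half of the $a_i$ equal $0$, a quarter equal $L$, and a quarter equal $4\mu-L$. Then $H(x)=\frac\mu2x^2$, and $|a_i|\le L$ when $\kappa\ge2$. Starting from $x_k=1$ for $k\le0$, consider
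\begin{equation}\label{lin}
u_k=x_k+\sum_{j=1}^{Q}\gamma_j\Delta_{k+1-j},\qquad
x_{k+1}=x_k+\sum_{j=1}^{Q}\beta_j\Delta_{k+1-j}-\eta\widetilde\nabla(u_k).
\end{equation}
Here $\Delta_k=x_k-x_{k-1}$ and $\widetilde\nabla$ is the SAGA estimator. The depth $Q$ and the real constants $\eta,\beta_j,\gamma_j$ are arbitrary.

\begin{theorem}[constant weights of any depth]\label{thm:quad}
Let $\kappa\ge150\sqrt n$ and $b\le n/2$. Suppose that $\E x_k^2=O((1-s_0)^{2k})$ for some $s_0\in(0,1)$. Then

{\rm(i)} $b/s_0\ge(n\kappa)^{2/3}/7$;

{\rm(ii)} if all $\beta_j$ and $\gamma_j$ vanish, then $b/s_0\ge\sqrt n\,\kappa/13$.
\end{theorem}
\begin{proof}
Let $p=b/n$, take any $s$ with $0<s<\min\{s_0,p/4\}$, and put $\lambda=1-s$. For a scalar random sequence write $\|y\|_\lambda^2=\sum_{k\ge0}\lambda^{-2k}\E y_k^2$. By hypothesis, $\|u\|_\lambda<\infty$.

Let $d_k^i$ be $u_k$ minus the point at which the $i$-th table entry was computed. Then $d_0^i=0$ and
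\begin{equation}\label{drec}
d_{k+1}^i=(1-\mathbb I[i\in I_k])\,d_k^i+u_{k+1}-u_k .
\end{equation}
Since $\sqrt{1-p}<\lambda$, every $\|d^i\|_\lambda$ is finite. Hence the errors $e_k=\widetilde\nabla(u_k)-\mu u_k$, which are martingale differences, have $\|e\|_\lambda<\infty$.

Fix an index $i$ with $a_i=L$ and write $d=d^i$. The conditional variance of $e_k$ is $\frac{n-b}{b(n-1)}\ge\frac1{2b}$ times the empirical variance of the numbers $a_jd_k^j$. Half of these numbers vanish, so their variance is at least half their mean square. By symmetry among the indices with $a_j=L$,
\begin{equation}\label{ed}
\|e\|_\lambda^2\ge\frac{L^2}{16b}\|d\|_\lambda^2>0 .
\end{equation}
The last inequality holds because $d=0$ would force $u_k\equiv1$.

Define $y_0=0$ and $y_{k+1}=(1-p)y_k+u_{k+1}-u_k$. By \eqref{drec},
\[
y_k-d_k=\sum_{j<k}(1-p)^{k-1-j}(\mathbb I[i\in I_j]-p)\,d_j .
\]
The terms are orthogonal, so $\|y-d\|_\lambda^2\le p\|d\|_\lambda^2/(\lambda^2-(1-p)^2)\le\|d\|_\lambda^2$. Thus $\|y\|_\lambda\le2\|d\|_\lambda$.

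By linearity, $u_k=\E u_k-\sum_{j<k}g_{k-j}e_j$ and $y_k=\E y_k-\sum_{j<k}\tilde g_{k-j}e_j$. With $\Gamma(\theta)=1+(1-\theta)\sum_j\gamma_j\theta^{j-1}$, the generating functions of $(g_k)_{k\ge1}$ and $(\tilde g_k)_{k\ge1}$ are
\[
G(\theta)=\frac{\eta\theta\Gamma(\theta)}{(1-\theta)(1-\sum_j\beta_j\theta^j)+\eta\mu\theta\Gamma(\theta)},\qquad
\widetilde G(\theta)=\frac{1-\theta}{1-(1-p)\theta}\,G(\theta).
\]
Convergence forces $\eta\ne0$, so $G(1)=1/\mu$. Orthogonality of the $e_j$ gives
\[
\|u\|_\lambda\ge\|g\|_\lambda\|e\|_\lambda,\qquad\|y\|_\lambda\ge\|\tilde g\|_\lambda\|e\|_\lambda .
\]
The first inequality shows that $G$ has no pole in $|\theta|\le1/\lambda$. The second, together with \eqref{ed}, gives
\begin{equation}\label{gain}
\|\tilde g\|_\lambda^2\le64b/L^2 .
\end{equation}

(i) On the circle $|\theta|=1/\lambda$ we have $|1+p\theta/(1-\theta)|\le1+p/s\le2p/s$, and so $|G|\le(2p/s)|\widetilde G|$. The Cauchy--Schwarz inequality and Parseval's identity give
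\[
\frac1{\mu^2}=\Big(\sum_kg_k\Big)^2\le\frac{\|g\|_\lambda^2}s\le\frac{256p^2b}{s^3L^2}.
\]
Hence $s\le7b/(n\kappa)^{2/3}$. This bound is smaller than $p/4$ because $\kappa\ge150\sqrt n$. Since $s<\min\{s_0,p/4\}$ was arbitrary, (i) follows.

(ii) Let $a=\eta\mu$. Then $\E x_k=(1-a)^k$, so $a\ge s_0$. In this case $G(\theta)=\eta\theta/(1-(1-a)\theta)$. By the Cauchy--Schwarz inequality and \eqref{gain},
\[
\Big(\frac{\eta(1-p)}{(2-p)(p+a)}\Big)^2\le\widetilde G(1-p)^2\le\frac{64b}{L^2}\cdot\frac{(1-p)^2}{p(2-p)} .
\]
Thus $a/(p+a)\le\sqrt{128n}/\kappa\le0.08$. This gives $s_0\le a\le13b/(\sqrt n\,\kappa)$.
\end{proof}

\section{Conclusion}

For strongly star-convex finite sums that are smooth in mean square, the oracle complexity is $n+\min\{(n\kappa)^{2/3},n\sqrt\kappa\}$ up to logarithmic factors. When $\kappa\le n^2$, STiBPALM with SAGA attains it, with any division of the inertia between its two steps. Without inertia, constant-step SAGA is polynomially slower once $\kappa$ exceeds $\sqrt n$ by a polynomial factor.

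Several cases are not covered. The upper bound uses unbiasedness and weak convexity, so it does not apply to the SARAH estimator or to $\ell_0$ constraints. Theorem \ref{thm:lower} concerns constant accuracy and loses a factor $\log^2(2\kappa)$. Its components are smooth in mean square but not individually $L$-smooth. For individually smooth components we prove the $(n\kappa)^{2/3}$ lower bound only for the schemes \eqref{lin}.

\appendix
\section{SAGA variance bound}

\begin{proof}[Proof of Proposition \ref{prop:saga}]
Unbiasedness is immediate, and the errors take finitely many values. Let $p=b/n$. Put $w_k=(u_k,y_k)$ and $w_k'=(x_{k+1},v_k)$, with $w_{-1}=w_{-1}'=z_0$. Define
\[
\Upsilon_k=\frac1n\sum_{i=1}^n\|\nabla_xH_i(w_k)-\mathsf T_k^i\|^2,\qquad\Upsilon_{-1}=0 .
\]
Sampling without replacement gives $\E\|e_k^x\|^2\le\E\Upsilon_k/b$. Each entry is refreshed with probability $p$, so
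\[
\E\,\frac1n\sum_i\|\nabla_xH_i(w_{k-1})-\mathsf T_k^i\|^2=(1-p)\E\Upsilon_{k-1}.
\]
Use $\|a+a'\|^2\le(1+\frac p2)\|a\|^2+(1+\frac2p)\|a'\|^2$ and \eqref{MS}. For $k\ge0$ this gives
\[
\E\Upsilon_k\le\Big(1-\frac p2\Big)\E\Upsilon_{k-1}+\frac{3L^2}p\,\E\|w_k-w_{k-1}\|^2 .
\]
The same inequalities hold for the $y$-block, with $w_k'$ in place of $w_k$.

The difference $u_k-u_{k-1}$ is a combination of the $x$-parts of $\Delta_k,\Delta_{k-1},\Delta_{k-2}$ with coefficients of absolute value at most $2,1,1$. The same holds for $v_k-v_{k-1}$ and the $y$-parts. Hence
\[
\|w_k-w_{k-1}\|^2+\|w_k'-w_{k-1}'\|^2\le7\sum_{j=k-2}^{k+1}\|\Delta_j\|^2 .
\]
For $1\le\lambda\le1+p/4$ we have $1-\lambda(1-p/2)\ge p/4$ and $1+\lambda+\lambda^2+\lambda^3\le6$. Unrolling the recursions and summing with weights $\lambda^k$, we obtain
\[
\sum_{k<N}\lambda^k\E\|e_k\|^2\le\frac1b\cdot\frac{3L^2}p\cdot\frac4p\cdot7\cdot6\sum_{k<N}\lambda^k\E\|\Delta_{k+1}\|^2 .
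\]
The constant equals $504L^2n^2/b^3\le(23Ln/b^{3/2})^2$, which proves \eqref{VR}.
\end{proof}

\end{document}
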